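\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}
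\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title[The optimal rate of backtracking with Burg's entropy]{On the Optimal Rate of Backtracking Bregman Proximal Gradient Methods with Burg's Entropy for Kullback--Leibler Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Kullback--Leibler regression, the Bregman Proximal Gradient Method with Burg's entropy slows down when the solutions lie on the boundary of the orthant. We determine how much speed can be recovered with step-sizes that pass the usual backtracking test but are allowed to grow. The answer is governed by strict complementarity. Consider any problem with positive background, unregularized or $\ell_1$-regularized, that has a nonzero solution but no strictly complementary one. For almost every initial point and almost every sequence of backtracking grids, every choice of accepted step-sizes bounded away from zero leaves an optimality gap of at least $\exp(-C\sqrt k)$ after $k$ iterations. Conversely, a single backtracking rule attains $\exp(-c\sqrt k)$ on every problem, and it converges linearly whenever a strictly complementary solution exists. We also give explicit problems on which the lower bound holds for a fixed grid (in dimension two, near the solution) or for arbitrary accepted step-sizes (in dimension $2k+1$). These examples cover Shannon's entropy as well, and the smoothed Burg's entropy converges linearly on them.
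\end{abstract}

\maketitle

\section{Introduction}
Recovering a nonnegative signal from Poisson measurements leads to the Kullback--Leibler (KL) regression problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\cC} J(\bx):=F(\bx)+\lambda\|\bx\|_1,\qquad
F(\bx):=\sum_{m=1}^M\Big([\bA\bx]_m+b_m-y_m+y_m\log\frac{y_m}{[\bA\bx]_m+b_m}\Big),
\end{equation}
over $\cC=\R^N_{\ge0}$. Throughout, $\bA\in\R_{\ge0}^{M\times N}$ has no zero column, $\bb,\by\in\R^M_{>0}$ and $\lambda\ge0$. The function $J$ is then coercive on $\cC$ \cite[Section 3.1]{CDFS}. We write $\cS$ for the solution set, $\bar J$ for the optimal value and $\Delta(\bx):=J(\bx)-\bar J$ for the optimality gap. On $\cC$, the function $J$ is smooth, with gradient $\bg(\bx):=\nabla F(\bx)+\lambda\mathbf 1$.

\medskip
\paragraph{\textbf{Bregman Proximal Gradient Method (BPGM)}}
The usual distance-generating function for \eqref{eq:problem} is Burg's entropy $\varphi(\bx)=-\sum_n\log x_n$ \cite{BBT,LFN}. Starting from $\bx^0>0$, the method reads
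\begin{equation}\label{eq:BPGM}\tag{BPGM}
\frac1{\bx^{k+1}}=\frac1{\bx^k}+\tau_k\,\bg(\bx^k).
\end{equation}
A backtracking search accepts the step-size $\tau_k$ if $\bx^{k+1}>0$ and
\begin{equation}\label{eq:test}
F(\bx^{k+1})\le F(\bx^k)+\langle\nabla F(\bx^k),\bx^{k+1}-\bx^k\rangle+\frac1{\tau_k}D_\varphi(\bx^{k+1},\bx^k).
\end{equation}

Chirinos-Rodr\'iguez, Daniele, F\'evotte and Soubies \cite{CDFS} recently proved linear convergence of backtracking BPGM under restricted relative strong convexity and a symmetry condition on $D_\varphi$. For Burg's entropy, their theory needs a solution in the interior of $\cC$. At boundary solutions they observe sublinear convergence numerically, and they propose the smoothed entropy $-\sum_n\log(x_n+\xi)$ as a remedy. Their search, however, never increases the step-size. It is therefore unclear whether the slowdown is due to Burg's entropy or to this particular search.

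Several works study boundary solutions. For bounded step-sizes, Azizian et al.\ \cite{AIMM} obtain polynomial rates that depend on the kernel, with matching one-dimensional examples. De Marchi, Malitsky and Taylor \cite{DMT} give guarantees for logarithmic barriers that remain valid at the boundary, and show that these cannot be improved in general. For Shannon's entropy, linear rates are known under strict complementarity \cite{AIMM,CS} and, for linear systems with Polyak's step-size, when the limit is positive \cite{MP}.

\medskip
\paragraph{\textbf{Long step-sizes}}
In the Euclidean setting, occasional long steps improve the rate of gradient descent \cite{AP,Grimmer}. Closest to our purpose, Davis, Drusvyatskiy and Jiang \cite{DDJ} alternate many short steps with one Polyak step. Under fourth-order growth, this locally reaches accuracy $\varepsilon$ in $\mathcal O(\log^2(1/\varepsilon))$ iterations, whereas constant step-sizes may need a power of $1/\varepsilon$. Test \eqref{eq:test} does not rule out long steps. This raises the question that we address: what is the best rate that \eqref{eq:BPGM} can achieve with step-sizes that pass the test?

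\medskip
\paragraph{\textbf{Contributions and outline}}
Call \eqref{eq:problem} \emph{strictly complementary} if some $\bar\bx\in\cS$ satisfies $\bar\bx+\bg(\bar\bx)>0$, and \emph{degenerate} otherwise. For example, the problem is degenerate if $\lambda=0$, $\bA$ has full column rank, and $\by=\bA\bx^*+\bb$ for a signal $\bx^*\ge0$ with a zero entry.

In Section~\ref{sec:lower} we prove our main result, Theorem~\ref{thm:lower}. On \emph{every} degenerate problem with $\mathbf 0\notin\cS$, backtracking leaves a gap of at least $\exp(-C\sqrt k)$. This holds for almost every initial point and almost every sequence of grids, however the accepted step-sizes are picked from the grids, as long as they stay bounded away from zero. In Section~\ref{sec:upper} we construct a rule that attains $\exp(-c\sqrt k)$ on every problem and converges linearly on the strictly complementary ones (Theorem~\ref{thm:upper}). Thus the dividing line for linear convergence is strict complementarity rather than interiority; see Table~\ref{tab}.

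In Section~\ref{sec:examples} we remove the genericity of the grids on explicit diagonal problems, for a class of kernels that includes Burg's and Shannon's entropies (Theorem~\ref{thm:examples}). These problems prove a separation from the smoothed entropy that no choice of accepted step-sizes can close.

\begin{table}[ht]
\centering
\caption{Decay of the gap for \eqref{eq:BPGM} when $\mathbf 0\notin\cS$ and $\cS\subset\partial\cC$. The lower bound in the last entry is for almost every initial point and sequence of grids.}\label{tab}
\begin{tabular}{lcc}
\toprule
Problem & Bounded accepted step-sizes & Best backtracking run\\
\midrule
Strictly complementary & at best polynomial & $\mathcal O(\exp(-ck))$\\
Degenerate & at best polynomial & $\exp(-\Theta(\sqrt k))$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\textbf{Notation and definitions.}}
Products, quotients and inequalities of vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $\bX:=\diag(\bx)$. For an index set $I$, we denote by $\bx_I$ the corresponding subvector and by $\bA_I$ the corresponding columns of $\bA$. The Bregman divergence of $f$ is $D_f(\bu,\bx):=f(\bu)-f(\bx)-\langle\nabla f(\bx),\bu-\bx\rangle$. For Burg's entropy,
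\[
D_\varphi(\bu,\bx)=\sum_n\psi(u_n/x_n),\qquad \psi(t):=t-1-\log t .
\]
The letters $c,C$ denote positive constants that may change from line to line. We write $a\lesssim a'$ for $a\le Ca'$, and $a\asymp a'$ for $a\lesssim a'\lesssim a$. Unless stated otherwise, constants depend only on the problem, on $\bx^0$ and on the backtracking factor $\beta$. Along a run, we set
\[
\Delta_k:=\Delta(\bx^k),\qquad T_k:=1+\sum_{j<k}\tau_j .
\]

Since $\bb>0$, the derivatives of $F$ of orders one to three are bounded on $\cC$. We set $L:=\sum_my_m$ and recall the relative smoothness bound $\bX\nabla^2F(\bx)\bX\preceq L\,\Id$ for $\bx>0$; see \cite[Lemma 7]{BBT} and \cite[Section 3.1]{CDFS}.

\section{A lower bound for every degenerate problem}\label{sec:lower}
We first specify the step-sizes to which the bound applies.

\begin{definition}[Backtracking runs]\label{def:run}
A step-size $\tau>0$ is \emph{admissible} at $\bx>0$ if there is $\bx^+>0$ such that
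\begin{equation}\label{eq:adm}
\nabla\varphi(\bx^+)=\nabla\varphi(\bx)-\tau\bg(\bx)\qquad\text{and}\qquad \tau D_F(\bx^+,\bx)\le D_\varphi(\bx^+,\bx).
\end{equation}
Fix $\beta\in(0,1)$. A sequence of offsets $\omega=(\omega_k)\in[0,1)^{\mathbb N}$ defines the grids
\[
\cG_k:=\{\beta^{-(i+\omega_k)}\mid i\in\mathbb Z\}.
\]
A \emph{backtracking run} for $(\bx^0,\omega)$ is a run of \eqref{eq:BPGM} from $\bx^0$ such that each $\tau_k\in\cG_k$ is admissible at $\bx^k$ and $\inf_k\tau_k>0$.
\end{definition}

The inequality in \eqref{eq:adm} is exactly \eqref{eq:test}. Every $\tau\le1/L$ is admissible: the bound $x_ng_n(\bx)>-L$ gives $\bx^+>0$, and relative smoothness gives the inequality. Hence a search that starts above a fixed positive value and multiplies by $\beta$ until acceptance satisfies $\inf_k\tau_k>0$. The definition allows much more, since $\tau_k$ may be picked with full knowledge of the problem and of all future grids. ``Almost every $(\bx^0,\omega)$'' refers to Lebesgue measure for $\bx^0$ and to independent uniform offsets.

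Next we describe the solution set. The KL divergence is strictly convex in $\bA\bx$, so $\bar\bz:=\bA\bar\bx$ and $\bar\bg:=\bg(\bar\bx)$ do not depend on $\bar\bx\in\cS$. Optimality gives $\bar\bg\ge0$ and $\langle\bar\bg,\bar\bx\rangle=0$. We partition $\{1,\dots,N\}$ into
\[
I:=\{n\mid\bar x_n>0\text{ for some }\bar\bx\in\cS\},\qquad P:=\{n\mid\bar g_n>0\},\qquad Z:=(I\cup P)^c .
\]
Since $\cS$ is convex, we can fix $\bar\bx\in\cS$ with support $I$. The problem is degenerate exactly when $Z\ne\emptyset$. We will use the residual and the scaled gradient
\[
r(\bx):=\|\bA\bx-\bar\bz\|,\qquad \bs(\bx):=\bX\bg(\bx),
\]
and omit the argument when it is clear.

\begin{lemma}\label{lem:geom}
Let $\bx^0>0$ and $\Omega:=\{\bx\in\cC\mid J(\bx)\le J(\bx^0)\}$.
\begin{enumerate}
\item[(i)] For $\bx,\bx'\in\Omega$ we have $D_F(\bx',\bx)\asymp\|\bA(\bx'-\bx)\|^2$ and, at $\bx$,
\[
\|\bg-\bar\bg\|\lesssim r,\qquad \Delta\asymp\|\bx_P\|+r^2,\qquad\|\bx_Z\|\lesssim r+\|\bx_P\|.
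\]
In particular, $\|\bx_Z\|+\|\bs_I\|\lesssim\sqrt\Delta$ and $\|\bx_P\|+\|\bs_P\|+\|\bs_Z\|\lesssim\Delta$.
\item[(ii)] There is $\Delta_*\in(0,1)$ with the following property. If a positive $\bx\in\Omega$ is obtained from $\bx^0$ by steps of \eqref{eq:BPGM} and $\Delta(\bx)\le\Delta_*$, then $x_n\gtrsim1$ for all $n\in I$, $\bg_P>0$, and $\Delta\lesssim\|\bs\|$.
\end{enumerate}
\end{lemma}

We defer the proof to Appendix~\ref{app:geom}. The next lemma records what an admissible step guarantees. Its first inequality is the standard one \cite{BBT}, in which we keep the term $D_F(\bu,\bx)$.

\begin{lemma}\label{lem:step}
If $\tau$ is admissible at $\bx$, then for all $\bu>0$,
\begin{equation}\label{eq:three}
\tau\big(J(\bx^+)-J(\bu)\big)+\tau D_F(\bu,\bx)+D_\varphi(\bu,\bx^+)\le D_\varphi(\bu,\bx).
\end{equation}
Along a run with admissible step-sizes, $\Delta_k$ is nonincreasing, and it tends to zero if $T_k\to\infty$. Moreover, if $\Delta_k\le\Delta_*$, then
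\begin{equation}\label{eq:key}
\Delta_{k+1}+c(1-t)^2r(\bx^k)^2\le t\Delta_k+C\,\frac{\psi(t)}{\tau_k}\qquad\text{for all }t\in(0,1].
\end{equation}
\end{lemma}

\begin{proof}
The three points identity \cite{CT} gives
\[
\tau\langle\bg(\bx),\bx^+-\bu\rangle=D_\varphi(\bu,\bx)-D_\varphi(\bu,\bx^+)-D_\varphi(\bx^+,\bx).
\]
The inner product equals $J(\bx^+)-J(\bu)-D_F(\bx^+,\bx)+D_F(\bu,\bx)$, so \eqref{eq:three} follows from \eqref{eq:adm}. The choice $\bu=\bx$ gives monotonicity. Summing \eqref{eq:three} then yields $(T_k-1)(J(\bx^k)-J(\bu))\le D_\varphi(\bu,\bx^0)$ for every $\bu>0$, which proves convergence.

For \eqref{eq:key}, take $\bx=\bx^k$ and $\bu=t\bx+(1-t)\bar\bx$. Convexity gives $\Delta(\bu)\le t\Delta_k$, and Lemma~\ref{lem:geom}(i) gives $D_F(\bu,\bx)\gtrsim(1-t)^2r(\bx)^2$. By Lemma~\ref{lem:geom}(ii), each ratio $u_n/x_n$ lies in $[t,1+C(1-t)]$. On this interval we have $\psi\le\max\{\psi(t),C^2(1-t)^2/2\}$. As $\psi(t)\ge(1-t)^2/2$, we get $D_\varphi(\bu,\bx)\lesssim\psi(t)$.
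\end{proof}

The lower bound comes from two opposing constraints. First, on a degenerate problem, one admissible step can only multiply $T_k$ by a bounded factor, so many long steps are needed. Second, a step of size $\tau$ must be paid for with about $\log\tau$ iterations.

\begin{proposition}[Growth of admissible step-sizes]\label{prop:growth}
Assume that \eqref{eq:problem} is degenerate. For every run with admissible step-sizes and $T_k\to\infty$, we have $\sup_kT_{k+1}/T_k<\infty$.
\end{proposition}

\begin{proof}
In this proof, constants may depend on the run. Let $k_0$ be such that $\Delta_{k_0}\le\Delta_*$. Set $r_k:=r(\bx^k)$, $H_0:=1$ and
\[
\vartheta_k:=\frac{\tau_k}{T_{k+1}}=1-\frac{T_k}{T_{k+1}},\qquad H_k:=1+\max_{j<k}\log\frac{T_{j+1}}{T_j}.
\]
The sequence $(H_k)$ is nondecreasing, and $H_k\le1+\log T_k$. We have to show that it is bounded.

For $k\ge k_0$, apply \eqref{eq:key} with $t=(1-\vartheta_k)^2$. If $\vartheta_k\le1/2$ then $\psi(t)\lesssim\vartheta_k^2$. Otherwise, $\psi(t)\le\log(1/t)\le2H_{k+1}$. In both cases $\psi(t)\lesssim\vartheta_k^2H_{k+1}$. Multiplying \eqref{eq:key} by $T_{k+1}$ and using $1-t\ge\vartheta_k$, we obtain
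\begin{equation}\label{eq:rec}
T_{k+1}\Delta_{k+1}+c\,\vartheta_k^2\,T_{k+1}r_k^2\le(1-\vartheta_k)T_k\Delta_k+C\vartheta_kH_{k+1}.
\end{equation}
By induction, $T_k\Delta_k\lesssim H_k$. It follows that
\begin{equation}\label{eq:rup}
r_k^2\lesssim H_{k+1}/T_{k+1}.
\end{equation}
Indeed, if $\vartheta_k>1/2$ this comes from \eqref{eq:rec}. If $\vartheta_k\le1/2$, it comes from $r_k^2\lesssim\Delta_k$ and $T_{k+1}\le2T_k$.

Now take $n\in Z$. As $\bar g_n=0$, we have $|g_n(\bx^j)|\lesssim r_j$. Using \eqref{eq:rup} and $\tau_j/\sqrt{T_{j+1}}\le2(\sqrt{T_{j+1}}-\sqrt{T_j})$, we find
\[
\frac1{x_n^k}\lesssim1+\sum_{j=k_0}^{k-1}\tau_jr_j\lesssim\sqrt{H_kT_k}.
\]
Lemma~\ref{lem:geom}(i) then gives
\[
(H_kT_k)^{-1/2}\lesssim\|\bx^k_Z\|\lesssim r_k+\Delta_k\lesssim r_k+H_k/T_k .
\]
Since $H_k\le1+\log T_k$ and $T_k\to\infty$, the term $H_k/T_k$ is negligible compared with the left-hand side. Hence $r_k^2\gtrsim1/(H_kT_k)$ for large $k$. Comparing with \eqref{eq:rup}, we get $T_{k+1}/T_k\lesssim H_{k+1}^2$ for large $k$, and thus for all $k$. Taking maxima gives $\exp(H_k-1)\lesssim H_k^2$, so $(H_k)$ is bounded.
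\end{proof}

The second constraint does not use the test. A step of size $\tau$ typically expands volumes by a factor of order at least $\tau$, while the grids offer too few choices to keep an expanding set of trajectories confined.

\begin{proposition}[Cost of long steps]\label{prop:cost}
For almost every $(\bx^0,\omega)$, the following holds. Consider any run of \eqref{eq:BPGM} from $\bx^0$ with positive iterates and with $\tau_k\in\cG_k$, such that $\inf_k\tau_k>0$ and $0<\inf_k\|\bx^k\|\le\sup_k\|\bx^k\|<\infty$. Then there is $C$, depending on the run, such that
\[
\sum_{j<k}\log(1+\tau_j)\le Ck+2N\log T_k\qquad\text{for all }k.
\]
\end{proposition}

\begin{proof}
In the variable $\bu=1/\bx$, one step is the map $\Phi_\tau(\bu):=\bu+\tau\bg(1/\bu)$. Its Jacobian matrix is $\Id-\tau\nabla^2F(\bx)\bX^2$. Hence
\begin{equation}\label{eq:det}
\det\Phi_\tau'(\bu)=\prod_{n=1}^N\big(1-\tau\sigma_n(\bx)\big),
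\end{equation}
where $\sigma_1(\bx)\ge\dots\ge\sigma_N(\bx)\ge0$ are the eigenvalues of $\bX\nabla^2F(\bx)\bX$.

Let $q:=1/\beta$ and fix an integer $\nu\ge1$. Until the last paragraph, constants depend only on the problem, $\beta$ and $\nu$. For $k\ge1$ and integers $\bi=(i_0,\dots,i_{k-1})$ with $i_j\ge-\nu$, put
\[
t_j:=q^{i_j},\qquad \Pi(\bi):=\prod_{j<k}(1+t_j),\qquad\Sigma(\bi):=1+\sum_{j<k}t_j .
\]
Let $E(\bi)$ be the set of $(\bu^0,\omega)\in(0,\nu)^N\times[0,1)^{\mathbb N}$ for which the step-sizes $\tau_j=t_jq^{\omega_j}$ produce positive iterates with $1/\nu\le\|\bx^j\|\le\nu$ for all $j\le k$. On this set, define
\[
\mathcal D:=\prod_{j<k}|\det\Phi'_{\tau_j}(\bu^j)|.
\]
We bound the measure $|E(\bi)|$ by means of two moments of $\mathcal D$.

\smallskip\noindent\emph{Positive moment.}
Multiply the $n$-th equation of $\Phi_\tau(1/\bx)=\bv$ by the positive quantity $x_n\prod_m([\bA\bx]_m+b_m)$. This gives $N$ polynomial equations in $\bx$ of degree at most $M+1$. A positive solution with $\det\Phi'_\tau\ne0$ is a nonsingular solution of this system, so by B\'ezout's theorem there are at most $(M+1)^N$ of them. For fixed $\omega$, every point therefore has at most $(M+1)^{Nk}$ preimages with $\mathcal D\neq0$ under the map $\bu^0\mapsto\bu^k$. Since $\bg$ is bounded on $\cC$, we also have $\bu^k\in(0,C\Sigma(\bi)]^N$. The area formula, followed by integration in $\omega$, yields
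\begin{equation}\label{eq:pos}
\int_{E(\bi)}\mathcal D\le C^k\,\Sigma(\bi)^N .
\end{equation}

\noindent\emph{Negative moment.}
For all $a\ge0$ we have
\begin{equation}\label{eq:int}
\int_0^1|1-aq^{w}|^{-1/2}\,\mathrm dw\le C(1+a)^{-1/2}.
\end{equation}
For $a\le1/(2q)$ and for $a\ge2$, this holds pointwise. In between, the substitution $v=aq^w$ bounds the integral by a constant times $\int_{1/(2q)}^{2q}|1-v|^{-1/2}\,\mathrm dv<\infty$.

If $1/\nu\le\|\bx\|\le\nu$, then $\sigma_1(\bx)\ge\max_nx_n^2[\nabla^2F(\bx)]_{nn}\ge c$, because $\bA$ has no zero column. For such $\bx$, H\"older's inequality for the $N$ factors of \eqref{eq:det}, together with \eqref{eq:int}, gives
\[
\int_0^1\big|\det\Phi'_{t_jq^w}(\bu)\big|^{-1/(2N)}\,\mathrm dw\le C\prod_{n=1}^N(1+t_j\sigma_n(\bx))^{-1/(2N)}\le C(1+t_j)^{-1/(2N)}.
\]
As $\bi$ is fixed, $\bx^j$ depends only on $\bu^0,\omega_0,\dots,\omega_{j-1}$. We integrate in $\omega_{k-1},\dots,\omega_0$ in this order, dropping the constraints on $\bx^{j+1}$ before integrating in $\omega_j$. Integrating last in $\bu^0$, we obtain
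\begin{equation}\label{eq:neg}
\int_{E(\bi)}\mathcal D^{-1/(2N)}\le C^k\,\Pi(\bi)^{-1/(2N)}.
\end{equation}

\noindent\emph{Union bound.}
Let $\gamma:=1/(2N+1)$. By \eqref{eq:neg}, $\mathcal D>0$ almost everywhere on $E(\bi)$, and there $1=\mathcal D^\gamma(\mathcal D^{-1/(2N)})^{1-\gamma}$. H\"older's inequality, \eqref{eq:pos} and \eqref{eq:neg} give
\[
|E(\bi)|\le C^k\big(\Sigma(\bi)^N/\Pi(\bi)\big)^\gamma .
\]
Call $\bi$ \emph{bad} if $\Pi(\bi)\ge K^k\Sigma(\bi)^{2N}$. In that case $\Sigma(\bi)^N/\Pi(\bi)\le K^{-k/2}\Pi(\bi)^{-1/2}$. Therefore
\[
\sum_{\bi\text{ bad, of length }k}|E(\bi)|\le\Big(CK^{-\gamma/2}\sum_{i\ge-\nu}(1+q^i)^{-\gamma/2}\Big)^k\le2^{-k},
\]
provided $K=K(\nu)$ is large enough. By the Borel--Cantelli lemma, almost every $(\bu^0,\omega)$ belongs to $E(\bi)$ for only finitely many bad $\bi$.

Discard these null sets for all $\nu$, noting that $\bx^0\mapsto1/\bx^0$ preserves null sets. Given a run as in the statement, write $\tau_j=q^{i_j+\omega_j}$. For $\nu$ large enough, $(\bu^0,\omega)$ belongs to $E(i_0,\dots,i_{k-1})$ for every $k$. So these sequences are not bad for large $k$. Since $t_j\le\tau_j\le qt_j$, we get $\prod_{j<k}(1+\tau_j)\le(qK)^kT_k^{2N}$ for large $k$, which completes the proof.
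\end{proof}

An elementary count combines the two constraints.

\begin{lemma}\label{lem:count}
Let $K\ge2$ and $k\geq 1$. Suppose that positive numbers $U_j,\tau_j$ satisfy $U_{j+1}\le\min\{KU_j,\,U_j+K\tau_j\}$ for $j<k$, and that $\sum_{j<k}\log(1+\tau_j)\le Kk$. Then
\[
U_k\le K^{K\sqrt k}\big(U_0+Kk\exp(\sqrt k)\big).
\]
\end{lemma}

\begin{proof}
At most $K\sqrt k$ indices satisfy $\tau_j>\exp(\sqrt k)$, and each of them multiplies $U_j$ by at most $K$. Each remaining index adds at most $K\exp(\sqrt k)$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume that \eqref{eq:problem} is degenerate and that $\mathbf 0\notin\cS$. For almost every $(\bx^0,\omega)$, and for every backtracking run for $(\bx^0,\omega)$, there is $C$, depending on the run, such that
\[
J(\bx^k)-\bar J\ge\exp(-C\sqrt k)\qquad\text{for all }k\ge1 .
\]
\end{theorem}

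\begin{proof}
By Lemma~\ref{lem:step}, the iterates stay in the compact set $\Omega$ and $\Delta_k\to0$. As $\Delta(\mathbf 0)>0$, they also stay away from $\mathbf 0$, so Proposition~\ref{prop:cost} applies. By Proposition~\ref{prop:growth}, $T_{k+1}\le KT_k$ for some $K$ and all $k$. In particular $\log T_k\le k\log K$. Proposition~\ref{prop:cost} then gives $\sum_{j<k}\log(1+\tau_j)\le Kk$, after enlarging $K$. Lemma~\ref{lem:count} with $U_j=T_j$ yields $T_k\le\exp(C\sqrt k)$.

Finally, $\bg$ is bounded, so $1/x_n^k\lesssim T_k$ for all $n$. For any $n\notin I$, Lemma~\ref{lem:geom}(i) gives
\begin{equation}\label{eq:gapT}
\Delta_k\gtrsim(x_n^k)^2\gtrsim T_k^{-2},
\end{equation}
and the result follows.
\end{proof}

\begin{remark}\label{rem:scope}
We comment on the scope of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:gapT} holds for all admissible step-sizes whenever $\cS\subset\partial\cC$. Bounded step-sizes, such as those of \cite{CDFS}, therefore give at best a polynomial rate. This is the middle column of Table~\ref{tab}.
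\item[(b)] Some initial points have to be excluded; see Remark~\ref{rem:exception}.
\item[(c)] The theorem says nothing about a prescribed sequence of offsets, such as the constant one in \cite{CDFS}, or about offsets computed from the iterates. Section~\ref{sec:examples} treats both cases on explicit problems.
\end{enumerate}
\end{remark}

\section{A backtracking rule that attains the bound}\label{sec:upper}
We now show that $\sqrt k$ is the right exponent and that degeneracy is needed for the lower bound. As in \cite{DDJ}, we alternate many short steps with a single long one.

\begin{definition}[Backtracking with resets]\label{def:rule}
A \emph{short step} uses the element of $\cG_k$ in $(\beta/L,1/L]$. An \emph{epoch of length $\ell$} consists of $\ell$ short steps, followed by one step with the largest admissible element of $\cG_k$ not exceeding $\exp(\ell)/L$. The rule proceeds in rounds $i=1,2,\dots$. Round $i$ consists of $2^i$ epochs of length $2^i$, followed by $7$ epochs of length $4^i$.
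\end{definition}

The last step of an epoch is found by ordinary backtracking, with at most $2+\ell/\log(1/\beta)$ trials. The rule thus uses one gradient per iteration and, on average, a bounded number of evaluations of $F$. Its only problem-dependent input is $L=\sum_my_m$.

\begin{proposition}[Progress in one epoch]\label{prop:epoch}
There are $\delta_*,\theta\in(0,1)$ and $c_1>0$ such that the following holds. An epoch of length $\ell$ that starts with gap $\delta\le\delta_*$ ends with gap at most $\max\{\theta\delta,\exp(-c_1\ell)\}$. If \eqref{eq:problem} is strictly complementary, it also ends with gap at most $\max\{\delta^{5/4},\exp(-c_1\ell)\}$.
\end{proposition}

We defer the proof to Appendix~\ref{app:epoch}.

\begin{theorem}[Matching upper bound]\label{thm:upper}
For every problem \eqref{eq:problem}, every $\bx^0>0$ and every $\omega$, the rule of Definition~\ref{def:rule} produces a backtracking run such that
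\begin{enumerate}
\item[(i)] $J(\bx^k)-\bar J\le C\exp(-c\sqrt k)$ for all $k$;
\item[(ii)] $J(\bx^k)-\bar J\le C\exp(-ck)$ for all $k$, if the problem is strictly complementary.
\end{enumerate}
\end{theorem}

\begin{proof}
All step-sizes are admissible and exceed $\beta/L$, so $\Delta_k$ decreases to zero by Lemma~\ref{lem:step}. Let $\delta_i$ be the gap at the end of round $i$, and take $i_0$ with $\delta_{i_0}\le\delta_*$. For $i>i_0$, Proposition~\ref{prop:epoch} applied to the first $2^i$ epochs of round $i$ gives
\[
\delta_i\le\max\{\theta^{2^i},\exp(-c_12^i)\}.
\]
In the strictly complementary case we apply it to the last seven epochs. As $(5/4)^7>4$, we get $\delta_i\le\max\{\delta_{i-1}^4,\exp(-c_14^i)\}$. By induction, $\delta_i\le\exp(-c\,4^i)$ with $c=\min\{c_1,4^{-i_0}\log(1/\delta_*)\}$. Both claims follow, because any iteration $k$ of round $i+1$ satisfies $k\lesssim4^i$ and $\Delta_k\le\delta_i$.
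\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the following characterization.

\begin{corollary}[When Burg's entropy can converge linearly]
Assume that $\mathbf 0\notin\cS$. For almost every $(\bx^0,\omega)$, a backtracking run with linearly decreasing gap exists if and only if \eqref{eq:problem} is strictly complementary. Otherwise the best achievable rate is $\exp(-\Theta(\sqrt k))$.
\end{corollary}

\paragraph{\textbf{Relation to existing results.}}
Theorem~\ref{thm:upper}(ii) uses the same iteration and the same test as \cite{CDFS}. It extends their linear rate for Burg's entropy on \eqref{eq:problem} to boundary solutions, with no condition on the rank of $\bA$, on uniqueness or on the trajectory. Theorem~\ref{thm:lower} shows where such an extension must stop.

The lower bounds of \cite{AIMM} concern bounded step-sizes. The oracle lower bounds of \cite{DTAB,AO}, and the lower bound for predetermined Euclidean schedules in \cite{MC}, are worst-case statements over a class of functions. Theorem~\ref{thm:lower} instead applies to each fixed degenerate problem with $\mathbf 0\notin\cS$, and to adaptive, unbounded step-sizes. We are not aware of an earlier lower bound of this kind for a Bregman method.

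Three ingredients have antecedents elsewhere. The epoch structure, and the resulting $\log^2(1/\varepsilon)$ complexity, appear in \cite{DDJ} for Euclidean gradient descent, where the result is local and the long step is a Polyak step. The partition $(I,P,Z)$ is classical for interior-point methods, where degeneracy is known to obstruct superlinear convergence \cite{MW}. Finally, comparing volume growth with the number of available controls, as we do in Proposition~\ref{prop:cost}, is the idea behind data-rate theorems in control theory \cite{NEMM}.

\section{Explicit examples: barrier kernels versus smoothing}\label{sec:examples}
In this section $\varphi(\bx)=\sum_n\phi(x_n)$, where
\begin{equation}\label{eq:kernel}
\phi\in C^3(0,\infty),\qquad\phi''>0,\qquad t\mapsto t\phi''(t)\ \text{ is nonincreasing on }(0,1].
\end{equation}
This covers Burg's entropy, Shannon's entropy and the kernels $-t^p$ with $0<p<1$. Steps and their admissibility are still defined by \eqref{eq:adm}. The proof of \eqref{eq:three} is unchanged, so admissible steps do not increase $J$.

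Given $a_1,\dots,a_d>0$, index the coordinates by $0,\dots,d$ and consider the problem with
\begin{equation}\label{eq:example}
\bA=\diag(1,a_1,\dots,a_d),\quad\bb=(1,a_1,\dots,a_d),\quad\by=(1,2a_1,\dots,2a_d),\quad\lambda=0 .
\end{equation}
Its objective is $J(\bx)=f_0(x_0)+\sum_{n\geq1}a_nf(x_n)$, where
\[
f_0(t)=t-\log(1+t),\qquad f(t)=t-1-2\log\frac{1+t}2 .
\]
The unique solution is $\bar\bx=(0,1,\dots,1)$. We have $\bar J=0$ and $Z=\{0\}$.

\begin{theorem}[Lower bounds without generic grids]\label{thm:examples}
Let $\phi$ satisfy \eqref{eq:kernel}.
\begin{enumerate}
\item[(i)] Let $\cT\subset(0,\infty)$ be any set that is not dense in $(0,\infty)$, for instance a fixed geometric grid. There is $a_1>0$ such that the following holds for \eqref{eq:example} with $d=1$. For every $\bx^0>0$ close enough to $\bar\bx$ with $x_1^0\ne1$, there is $C$ such that all runs with admissible step-sizes in $\cT$ satisfy $\Delta_k\ge\exp(-C\sqrt k)$ for all $k\ge1$.
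\item[(ii)] There is $C$, depending only on $\phi$, with the following property. For $k\ge1$, take $d=2k$ and $a_n=1+n/d$. Then there is $\bx^0\in(0,1]\times[1/2,3/2]^d$ with $\Delta_0\le1$ from which any $k$ admissible steps, of arbitrary sizes, leave $\Delta_k\ge\exp(-C\sqrt k)$.
\end{enumerate}
\end{theorem}

We defer the proof to Appendix~\ref{app:examples}.

\begin{remark}[Separation from the smoothed entropy]
Run BPGM on \eqref{eq:example} with the smoothed entropy of \cite{CDFS}, taking $\xi=1$ and $\tau=1/\max\{1,2\max_na_n\}$. In the variables $w_n=1/(1+x_n)$, the iteration is
\[
1-w_0^+=(1-\tau)(1-w_0),\qquad w_n^+-\tfrac12=(1-2a_n\tau)\big(w_n-\tfrac12\big)\quad(n\ge1).
\]
All factors lie in $[0,1)$, so no projection onto $\cC$ is needed and the convergence is linear. In case (ii), $\tau=1/4$ and the factors are at most $3/4$. Hence $\Delta_k\le C(3/4)^{2k}\Delta_0$ with an absolute constant $C$. By contrast, every kernel satisfying \eqref{eq:kernel} leaves $\Delta_k\ge\exp(-C\sqrt k)\Delta_0$.
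\end{remark}

\begin{remark}[Exceptional initial points]\label{rem:exception}
Take Burg's entropy, $d=1$ and $x_1^0=1$, so that only $x_0$ moves. Since $f_0''(t)\le1\le x_0^2/t^2$ on $(0,x_0]$, every $\tau\le1/x_0^2$ is admissible. The largest such grid point multiplies $1/x_0$ by at least $1+\beta/(1+x_0)$, which gives linear convergence. Thus Theorem~\ref{thm:lower} cannot hold for all initial points.
\end{remark}

\section{Conclusions}
We identified what backtracking can achieve with Burg's entropy in KL regression. Under strict complementarity, resetting the search restores linear convergence, even at boundary solutions. On degenerate problems with a nonzero solution, and for generic initial points and grids, the optimal number of iterations to reach accuracy $\varepsilon$ is of order $\log^2(1/\varepsilon)$. Explicit degenerate problems show that the smoothing proposed in \cite{CDFS} has an advantage that accepted step-sizes cannot reproduce. Our lower bounds rely on test \eqref{eq:test}, and we make no claim about step-sizes that violate it. We do not know whether Theorem~\ref{thm:lower} remains true when a single generic grid is used at every iteration.

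\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:geom}}\label{app:geom}
(i) The set $\Omega$ is convex and compact, and
\begin{equation}\label{eq:hess}
\nabla^2F(\bx)=\bA^T\bW(\bx)\bA,\qquad\bW(\bx):=\diag\big(\by/(\bA\bx+\bb)^2\big).
\end{equation}
The diagonal entries of $\bW$ are $\asymp1$ on $\Omega$, which gives the estimate on $D_F$. The next two estimates follow from
\begin{equation}\label{eq:grad}
\bg(\bx)-\bar\bg=\bA^T\frac{\by\,(\bA\bx-\bar\bz)}{(\bA\bx+\bb)(\bar\bz+\bb)},\qquad\Delta(\bx)=\langle\bar\bg_P,\bx_P\rangle+D_F(\bx,\bar\bx).
\end{equation}

Let $\pi$ be the orthogonal projection onto $\ran(\bA_I)^\perp$. Suppose that $\bw\ge0$ and $\pi\bA_Z\bw=\mathbf 0$, so that $\bA_Z\bw=\bA_I\bd$ for some $\bd$. For small $t>0$, consider the point with blocks $\bar\bx_I-t\bd$ on $I$, $\mathbf 0$ on $P$ and $t\bw$ on $Z$. It is feasible and $\bA$ maps it to $\bar\bz$, so it is a solution by \eqref{eq:grad}. The definition of $I$ forces $\bw=\mathbf 0$. By compactness and homogeneity, $\|\bw\|\lesssim\|\pi\bA_Z\bw\|$ for all $\bw\ge0$. Since $\bar\bz\in\ran(\bA_I)$, we have
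\[
\pi\bA_Z\bx_Z=\pi(\bA\bx-\bar\bz)-\pi\bA_P\bx_P,
\]
and so $\|\bx_Z\|\lesssim r+\|\bx_P\|$. The remaining bounds follow because $\bar\bg_I$ and $\bar\bg_Z$ vanish.

\smallskip
(ii) By \eqref{eq:grad}, $\bg_I$ always belongs to $\ran(\bA_I^T)$. Hence so does $1/\bx_I-1/\bx_I^0$. Define
\[
\bv:=\bar\bx_I+\bA_I^\dagger(\bA_I\bx_I-\bar\bz),
\]
where $\bA_I^\dagger$ is the pseudo-inverse. Then $\bA_I\bv=\bA_I\bx_I$, and $\|\bv-\bar\bx_I\|\lesssim\sqrt\Delta$ by (i). For $\Delta_*$ small, we therefore have $\bar\bx_I/2\le\bv\le2\bar\bx_I$. The vector $\bv-\bx_I\in\ker(\bA_I)$ is orthogonal to $1/\bx_I-1/\bx^0_I$, which means that
\[
\sum_{n\in I}\frac{v_n}{x_n}=\#I+\big\langle1/\bx_I^0,\,\bv-\bx_I\big\rangle\lesssim1 .
\]
Thus $x_n\gtrsim1$ on $I$. For $\Delta_*$ small, $\|\bg-\bar\bg\|\lesssim\sqrt\Delta$ gives $\bg_P>0$. Finally, by convexity,
\[
\Delta\le\langle\bg,\bx-\bar\bx\rangle=\sum_ns_n(1-\bar x_n/x_n)\lesssim\|\bs\|.
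\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:epoch}}\label{app:epoch}
We take $\delta_*\le\Delta_*$ and decrease it finitely many times. Let $\kappa:=2$ if $Z=\emptyset$, and $\kappa:=3/2$ otherwise. A step of size $\tau$ from $\bx$ satisfies
\begin{equation}\label{eq:disp}
\frac{\bx^+}{\bx}=\frac1{1+\tau\bs},\qquad\bd:=\bx^+-\bx=-\frac{\tau\bX\bs}{1+\tau\bs}.
\end{equation}
Lemma~\ref{lem:geom}(i) gives $\|(\bX\bs)_{P\cup Z}\|\lesssim\Delta^\kappa$. We also have $D_F(\bx^+,\bx)\lesssim\|\bd\|^2$ whenever $\bx^+>0$, since $\nabla^2F$ is bounded on $\cC$.

\smallskip\noindent\emph{Short steps.}
Let $\bx$ be an iterate with $\Delta\le\delta_*$, and let $\tau\in(\beta/L,1/L]$. As $\|\bs\|\lesssim\sqrt\Delta$ is small, \eqref{eq:disp} gives $\bd_I=-\tau\bX_I\bs_I+\mathcal O(\|\bs_I\|^2)$, where $\bX_I:=\diag(\bx_I)$, and $\|\bd_{P\cup Z}\|\lesssim\Delta^\kappa$. Moreover, $\|\bg_I\|\lesssim\|\bs_I\|$ by Lemma~\ref{lem:geom}(ii). From the expansion $\bg(\bx^+)=\bg+\nabla^2F(\bx)\bd+\mathcal O(\|\bd\|^2)$ and from \eqref{eq:hess}, we deduce
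\[
\bs_I(\bx^+)=(\Id-\tau\bQ)\bs_I+\mathcal O(\|\bs_I\|^2+\Delta^\kappa),\qquad\bQ:=\bX_I\bA_I^T\bW(\bx)\bA_I\bX_I .
\]
Relative smoothness gives $\bQ\preceq L\,\Id$. The matrices $\bX_I$ and $\bW(\bx)$ range over compact sets of positive diagonal matrices, on which $\bQ$ has constant rank. Its nonzero eigenvalues are therefore $\gtrsim1$. Since $\bs_I\in\bX_I\ran(\bA_I^T)=\ran(\bQ)$, for $\delta_*$ small there is $c_1\in(0,1/2]$ such that
\begin{equation}\label{eq:relax}
\|\bs_I(\bx^+)\|\le\exp(-2c_1)\|\bs_I\|+C\Delta^\kappa .
\end{equation}

Consider now an epoch of length $\ell$ with initial gap $\delta\le\delta_*$. If $\delta\le\exp(-c_1\ell)$, both claims follow from monotonicity. Assume that $\delta>\exp(-c_1\ell)$, and let $\bx$ be the point reached after the $\ell$ short steps. Iterating \eqref{eq:relax}, and using $c_1\le1/2$ for the second bound, we get
\begin{equation}\label{eq:relaxed}
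\|\bs_I\|\lesssim\exp(-2c_1\ell)+\delta^\kappa\lesssim\delta^\kappa,\qquad\exp(\ell)/L\ge\delta^{-2}/L .
\end{equation}

\noindent\emph{The long step in general.}
If $\Delta(\bx)\le\delta/2$, the first claim holds with any $\theta\ge1/2$. Otherwise, Lemma~\ref{lem:geom} and \eqref{eq:relaxed} give $\|\bs\|\asymp\delta$ and $\|\bX\bs\|\lesssim\delta^{3/2}$. For $\tau\|\bs\|\le1/2$, \eqref{eq:disp} then yields $\bx^+>0$ and
\[
D_F(\bx^+,\bx)\lesssim\tau^2\delta^3,\qquad D_\varphi(\bx^+,\bx)=\sum_n\psi\Big(\frac1{1+\tau s_n}\Big)\gtrsim\tau^2\delta^2 .
\]
Hence, for some $c_2>0$, every $\tau\le c_2/\delta$ is admissible. For $\delta_*$ small, \eqref{eq:relaxed} shows that $c_2/\delta\le\exp(\ell)/L$. The selected step-size is therefore at least $\beta c_2/\delta$. By \eqref{eq:key} with $t=1-\eta$ and $\eta\le1/2$, the final gap is at most $(1-\eta+C\eta^2)\delta$. A small fixed $\eta$ proves the first claim.

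\smallskip\noindent\emph{The long step when $Z=\emptyset$.}
If $\Delta(\bx)\le\delta^{5/4}$, there is nothing to prove. Otherwise $\|\bs\|\gtrsim\delta^{5/4}$, while $\|\bs_I\|\lesssim\delta^2$. For $\delta_*$ small, this forces $\|\bs_P\|\gtrsim\delta^{5/4}$. Let $\tau$ be the grid point in $(\beta\delta^{-13/10},\delta^{-13/10}]$. By \eqref{eq:relaxed}, it is at most $\exp(\ell)/L$ for $\delta_*$ small.

We have $\tau\|\bs_I\|\le1/2$ and $\bs_P>0$, so $\bx^+>0$. Furthermore, $\|\bd_I\|\lesssim\tau\delta^2$ and $\|\bd_P\|\le\|\bx_P\|\lesssim\delta$. Thus
\[
\tau D_F(\bx^+,\bx)\lesssim\tau^3\delta^4+\tau\delta^2\lesssim\delta^{1/10}.
\]
On the other hand, some $n\in P$ satisfies $\tau s_n\gtrsim\delta^{-1/20}$. For $\delta_*$ small we get $\tau s_n\ge1$, so $D_\varphi(\bx^+,\bx)\ge\psi(1/2)$ and $\tau$ is admissible. The selected step-size is then at least $\beta\delta^{-13/10}$. By \eqref{eq:key} with $t=\delta^{3/10}$, the final gap is $\lesssim\delta^{13/10}\log(1/\delta)$. This is at most $\delta^{5/4}$ for $\delta_*$ small. \qed

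\subsection{Proof of Theorem~\ref{thm:examples}}\label{app:examples}
The function $h(t):=f'(t)/(\phi'(t)-\phi'(1))$ extends to a positive $C^1$ function on $[1/2,3/2]$. Multiplying $\phi$ by a constant only rescales the step-sizes and $\cT$, so we may assume that $h(1)=1$. For $n\ge1$, the quantity $v_n^j:=\phi'(x_n^j)-\phi'(1)$ satisfies
\begin{equation}\label{eq:prod}
v_n^{j+1}=\big(1-\tau_ja_nh(x_n^j)\big)v_n^j .
\end{equation}
Let $\rho\in(0,1/2]$. If $\Delta_0\le c\rho^2$, where $c$ depends only on a lower bound for the $a_n$, then monotonicity of $J$ ensures that
\begin{equation}\label{eq:box}
x_0^j\le1\quad\text{and}\quad|x_n^j-1|\le\rho\qquad\text{for all }j\text{ and all }n\ge1 .
\end{equation}
We check the hypotheses of Lemma~\ref{lem:count} for $U_j:=1/x_0^j$ under \eqref{eq:box}. In case (ii), all constants depend only on $\phi$.

\smallskip\noindent\emph{Growth of $U_j$.}
Write $\tau=\tau_j$, $x=x_0^j$ and $x'=x_0^{j+1}<x$. By \eqref{eq:kernel}, $\phi''(t)\ge\phi''(1)/t$ on $(0,1]$. Therefore
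\begin{equation}\label{eq:logratio}
\phi''(1)\log\frac x{x'}\le\int_{x'}^x\phi''(t)\,\mathrm dt=\frac{\tau x}{1+x}\le\tau x .
\end{equation}
Choose $\tau_*$ such that $\tau_*a_nf''\ge\phi''$ on $[1/2,3/2]$ for all $n\ge1$. If $\tau\le\tau_*$, then \eqref{eq:logratio} bounds $x/x'$.

If $\tau>\tau_*$, each coordinate $n\ge1$ contributes at least as much to $\tau D_F$ as to $D_\varphi$. Admissibility then implies $\tau D_{f_0}(x',x)\le D_\phi(x',x)$. Suppose that $x'\le x/2$. As $f_0''\ge1/4$ on $[0,1]$, we have $D_{f_0}(x',x)\ge x^2/32$. With \eqref{eq:logratio}, this gives
\[
\frac x{32}\int_{x'}^x\phi''(t)\,\mathrm dt\le D_\phi(x',x)\le\int_{x'}^xt\phi''(t)\,\mathrm dt\le\frac{x}{\log(x/x')}\int_{x'}^x\phi''(t)\,\mathrm dt .
\]
The last step is Chebyshev's integral inequality for the measure $\mathrm dt/t$, applied to the increasing function $t$ and the nonincreasing function $t\phi''(t)$. Hence $\log(x/x')\le32$.

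In all cases, $U_{j+1}\le KU_j$ for a constant $K$. Using $z-1\le z\log z$ and \eqref{eq:logratio}, we also get $U_{j+1}-U_j\le KU_j\log(x/x')\lesssim\tau_j$.

\smallskip\noindent\emph{Cost of long steps in case (i).}
Choose $a_1$ such that $1/a_1$ is not in the closure of $\cT$. For $\rho$ small and $|t-1|\le\rho$, the number $1/(a_1h(t))$ stays at a positive distance from $\cT$. Thus $|1-\tau a_1h(t)|\ge c(1+\tau)$ for all $\tau\in\cT$. If $\bx^0$ is close enough to $\bar\bx$, then \eqref{eq:box} holds. As $v_1^0\neq0$, \eqref{eq:prod} gives
\[
c^k\prod_{j<k}(1+\tau_j)\le|v_1^k|/|v_1^0|\lesssim1 .
\]
Hence $\sum_{j<k}\log(1+\tau_j)\lesssim k$.

\smallskip\noindent\emph{Cost of long steps in case (ii).}
Take $\rho=c/d$, with $c$ small enough that $|a_nh(t)-a_n|\le1/(4d)$ whenever $|t-1|\le\rho$. Set $x_0^0=\eta\rho$ and $x_n^0=1+\eta\rho/\sqrt d$ for $n\geq1$. Then $\Delta_0\lesssim\eta^2\rho^2$. For a small constant $\eta$, we thus have $\Delta_0\le1$ and \eqref{eq:box}. Note that $U_0\lesssim k$ and $|v_n^k|/|v_n^0|\lesssim\sqrt d$.

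Let $\tau_0,\dots,\tau_{k-1}$ be admissible. For each $j$, at most one index $n$ satisfies $|a_n-1/\tau_j|<1/(2d)$. Since $d=2k$, there is a set $G$ of $k$ indices for which this never happens. For $n\in G$ and all $j<k$,
\[
|1-\tau_ja_nh(x_n^j)|\ge\tfrac12\,\tau_j\,|a_n-1/\tau_j| .
\]
The $a_n$ are spaced by $1/d$. For fixed $j$, the $i$-th smallest of the numbers $|a_n-1/\tau_j|$, $n\in G$, is therefore at least $\max\{1,i-1\}/(2d)\ge i/(8k)$. It follows that
\[
\prod_{n\in G}|1-\tau_ja_nh(x_n^j)|\ge\frac{\tau_j^k\,k!}{(16k)^k}\ge\Big(\frac{\tau_j}{16e}\Big)^k .
\]
If $\tau_j\le1/6$, each factor is also at least $1/2$, because $a_nh(x_n^j)\le3$. In all cases the product is at least $(c(1+\tau_j))^k$. Multiplying over $j$, using \eqref{eq:prod} and taking $k$-th roots, we get $c^k\prod_{j<k}(1+\tau_j)\lesssim\sqrt d$. Again, $\sum_{j<k}\log(1+\tau_j)\lesssim k$.

\smallskip
In both cases, Lemma~\ref{lem:count} yields $U_k\le\exp(C\sqrt k)$. Since $\Delta_k\ge f_0(x_0^k)\ge1/(8U_k^2)$, the proof is complete. \qed

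\end{document}
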